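# TOPOLOGICAL OBSTRUCTIONS TO STRICT CONSTRAINT QUALIFICATIONS IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treating some constraints as a Riemannian manifold yields constraint qualifications weaker than their Euclidean counterparts. We ask whether the same gain can be obtained by rewriting the constraints. It can when the manifold is a smooth regular level set, and otherwise it cannot in general. Suppose that a connected smooth submanifold is the feasible set of finitely many $C^1$ equalities and inequalities. We prove that if every feasible point is CAKKT-regular, as happens under CRCQ, CPLD, or CRSC, then one fixed subset of the constraint gradients is a basis of every normal space. In particular, the normal bundle is trivial. The same holds under quasinormality if the constraints are all equalities or the data are analytic. In contrast, every compact submanifold has a quasinormal description by $C^\infty$ inequalities. For smooth equality systems satisfying Guignard's condition, we determine the least possible dimension of the gap between the approximate KKT and KKT conditions. In Euclidean space and in large codimension, it is the dimension of the feasible manifold minus its stable span. If that manifold is compact with odd Euler characteristic, then in every analytic Euclidean system of this kind, every feasible point is an approximate KKT point for every objective.

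**Key words.** constraint qualifications, sequential optimality conditions, lower-level constraints, embedded submanifold, normal bundle, stable span

**MSC codes.** 90C30, 90C46, 57R22, 57R25

## 1. Introduction

This paper asks how much of the advantage of the Riemannian approach to nonlinear programming depends on the way the constraints are written. The problem under study is

$$\underset{q\in\mathbb M}{\text{minimize}}\ f(q)\qquad\text{subject to}\qquad H(q)=0,\quad G(q)\le 0, \tag{1.1}$$

where $\mathbb M$ is a smooth embedded submanifold of $\mathbb R^n$ and $f$, $H=(H_1,\dots,H_s)$, and $G=(G_1,\dots,G_m)$ are continuously differentiable. Taking $\mathbb M=\mathbb R^n$ gives a Euclidean problem. Taking $\mathbb M=\{q\mid h(q)=0\}$ gives a problem with lower-level constraints [2].

Convergence proofs for (1.1) often have two steps. First, limit points are shown to satisfy a sequential optimality condition. Examples are the *approximate KKT* condition (AKKT) [7] and its complementary (CAKKT) [13], positive (PAKKT) [5], and positive complementary (PCAKKT) [9] versions. Second, a *strict constraint qualification* [12] turns this condition into the Karush/Kuhn–Tucker (KKT) conditions. Standard choices are the constant rank and constant positive linear dependence conditions (CRCQ, CPLD), their relaxed forms (RCRCQ, RCPLD), constant rank of the subspace component (CRSC), and quasinormality (QN). All six were extended to manifolds in [3].

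Andreani, Couto, Ferreira, Haeser, and Prudente [4] showed that, when $\mathbb M=\{h=0\}$ and the gradients of $h$ are independent, the Riemannian conditions are weaker than the Euclidean ones for the system $(h,H,G)$. They also noted that these conditions depend on the representation of the problem, and that a good representation may be hard to find. This suggests a question: *does a Euclidean representation that is as good as the Riemannian one always exist, and if not, how far must the best one fall short?*

We answer it by studying all representations of a feasible set $\Omega$ that is itself a connected submanifold of $\mathbb M$, of dimension $\ell$ and codimension $d$.

1. If CAKKT implies KKT at every point of $\Omega$ for every objective, then the gradients of $d$ fixed constraints form a basis of every normal space. The same holds for PCAKKT, and hence under QN, if there are no inequalities or the data are analytic (Theorem 3.1).
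2. These restrictions cannot be dropped. Every compact $\Omega$ has a representation by $C^\infty$ inequalities that satisfies QN everywhere (Theorem 3.2).
3. For smooth equality systems satisfying Guignard's condition, we count the independent tangential gradients that a single primal sequence can certify as AKKT. The least possible worst-case count equals the number of normal vector fields, beyond $d$, needed to span the normal bundle (Theorem 4.1). For compact $\Omega\subset\mathbb R^n$, it takes the maximal value $\ell$ exactly when the Euler characteristic is odd (Theorem 4.2).

It follows that the Riemannian gain can be reproduced by rewriting, for all problems on a connected $\mathbb M$, if and only if $\mathbb M$ has trivial normal bundle in $\mathbb R^n$ (Theorem 5.1). This holds for spheres and Stiefel manifolds. It fails for every real Grassmannian other than $\mathbb{RP}^1$, $\mathbb{RP}^3$, and $\mathbb{RP}^7$.

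It is classical that a regular level set has trivial normal bundle. For equations of constant rank, the same fact follows easily from the rank theorem, and we do not claim these cases. The closest results in optimization are local. Near a point, CRCQ [20], CRSC [10], and the more recent constrained CRSC (see [6, Theorem 3.4]) permit a reformulation satisfying the Mangasarian–Fromovitz condition. Theorem 3.1 is global and assumes nothing about ranks. Topological obstructions to linear independence of the active gradients in parametric families are studied in [18]. AKKT is also known to be very weak for particular degenerate formulations, such as complementarity constraints [11]. Our bounds instead concern all formulations of a given smooth set within the stated classes.

Subsection 1.1 fixes notation, and section 2 recalls the optimality conditions. Section 3 proves the obstruction and gives the quasinormal construction. Section 4 computes the gap between AKKT and KKT. Section 5 compares extrinsic and intrinsic formulations, and section 6 concludes.

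**1.1. Notation, terminology, and basic results.** Smooth means $C^\infty$, and analytic means real analytic. Submanifolds are smooth, embedded, and without boundary. We write $a_+:=\max\{a,0\}$ and $a_-:=\max\{-a,0\}$ componentwise, and $\|\cdot\|$ for the Euclidean norm. The trivial vector bundle of rank $j$ is $\varepsilon^j$.

A *relation* of a finite family of vectors $(b_j)$ is a vector $\beta$ with $\sum_j\beta_jb_j=0$. The family is *positively dependent* if it has a nonzero relation $\beta\ge0$. It *positively spans* a space $V$ if its nonnegative combinations fill $V$. This is equivalent to spanning $V$ and having a relation with all entries positive. It is also equivalent to $\max_j\langle b_j,y\rangle>0$ for all nonzero $y\in V$; see [14]. The next lemma belongs to this elementary theory.

**LEMMA 1.1.** *Let $(b_j)_{j\in\mathcal E}$ positively span a space of dimension $d$. There is $\mathcal B\subset\mathcal E$ with $|\mathcal B|=d$ and the following property. If a family $(b'_j)_{j\in\mathcal E}$ has the same positively dependent subsets of indices, then $(b_j')_{j\in\mathcal B}$ is linearly independent.*

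*Proof.* Call a subset of $\mathcal E$ *cyclic* if it is the support of a nonnegative relation. The cyclic sets are exactly the unions of minimal positively dependent sets. Indeed, such unions are cyclic because relations can be added. Conversely, from a nonzero nonnegative relation we subtract the largest multiple of a minimal one that preserves nonnegativity, and use induction on the support. Hence both families have the same cyclic sets, and $\mathcal E$ is one of them.

Fix a maximal chain $\varnothing=F_0\subsetneq\dots\subsetneq F_r=\mathcal E$ of cyclic sets. Choose $j_i\in F_i\setminus F_{i-1}$ and let $\mathcal B:=\mathcal E\setminus\{j_1,\dots,j_r\}$. Let $\beta^i\ge0$ be a relation of $(b_j')$ with support $F_i$. Using $\beta^1,\dots,\beta^r$ in turn shows that each $b'_{j_i}$ lies in the span of $(b'_j)_{j\in\mathcal B}$.

Suppose that $\theta\ne0$ is a relation of $(b_j')$ supported in $\mathcal B$, and let $i$ be minimal such that $F_i$ contains its support. We may assume that $\theta$ has a positive entry in $F_i\setminus F_{i-1}$. Take the largest $\tau$ for which $\beta^i-\tau\theta\ge0$ on $F_i\setminus F_{i-1}$. This relation has a zero entry there and is positive at $j_i$. Adding a large multiple of $\beta^{i-1}$ produces a cyclic set strictly between $F_{i-1}$ and $F_i$, a contradiction.

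Thus $(b'_j)_{j\in\mathcal B}$ is a basis of the span of $(b_j')_{j\in\mathcal E}$. Applying this to $b'=b$ gives $|\mathcal B|=d$. ∎

We also use three standard facts about a connected manifold $\Omega$ of dimension $\ell\ge1$. Its *stable span*, $\operatorname{span}^0\Omega$, is the largest $r$ such that $T\Omega\oplus\varepsilon^1$ has $r+1$ everywhere independent sections; see [22].

**(F1)** Two vector bundles over $\Omega$ of the same rank, greater than $\ell$, are isomorphic if they become isomorphic after adding trivial bundles [16, Chapter 9].

**(F2)** If $\Omega$ is compact, then $\operatorname{span}^0\Omega=0$ if and only if the Euler characteristic $\chi(\Omega)$ is odd. Indeed, for odd $\ell$ we have $\chi(\Omega)=0$, and there is a nowhere vanishing vector field. For even $\ell$, the only obstruction to two independent sections of $T\Omega\oplus\varepsilon^1$ is the Stiefel–Whitney class $w_\ell$, which evaluates to $\chi(\Omega)$ modulo 2 [21, sections 11 and 12].

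**(F3)** (Sard's theorem [15].) The critical values of a $C^r$ map from a manifold of dimension $b$ to $\mathbb R^a$ have measure zero if $r\ge\max\{1,b-a+1\}$.

## 2. Preliminaries

Throughout sections 2–4, $\Omega$ is a nonempty connected submanifold of $\mathbb M$, of dimension $\ell\ge1$ and codimension $d\ge1$. Its normal spaces $N_p\Omega:=T_p\mathbb M\cap(T_p\Omega)^\perp$ form the *normal bundle* $N\Omega$. In a tubular neighborhood of $\Omega$, each point is uniquely $\exp_x(y)$ with $x\in\Omega$ and $y\in N_x\Omega$ small. Where indicated, we use the following smooth, neighborhood version of the standing assumption of [4]. It includes $\mathbb M=\mathbb R^n$ as the case $t=0$.

**(H1)** $\mathbb M$ is the zero set of a smooth map $h=(h_1,\dots,h_t)$, defined on a neighborhood of $\mathbb M$ in $\mathbb R^n$, whose gradients are linearly independent.

**2.1. Formulations and sequential optimality conditions.**

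**DEFINITION 2.1.** *A formulation of $\Omega$ in $\mathbb M$ is a pair of $C^1$ maps $H,G$ on an open set $U\subset\mathbb M$ such that $\Omega=\{q\in U\mid H(q)=0,\ G(q)\le0\}$. It is an equality formulation if $m=0$. It is analytic if $\mathbb M$, $\Omega$, $H$, and $G$ are analytic.*

Since $U$ is arbitrary, our necessary conditions apply to any connected, relatively open part of a feasible set that is a submanifold.

Let $p\in\Omega$. Consider sequences $p^k\to p$ in $U$, $\lambda^k\in\mathbb R^s$, and $\mu^k\in\mathbb R^m_+$, with $\mu_j^k=0$ whenever $G_j(p)<0$. Put $\gamma_k:=\|(1,\lambda^k,\mu^k)\|_\infty$, and consider the following statements.

**(A)** $\operatorname{grad}f(p^k)+\sum_i\lambda_i^k\operatorname{grad}H_i(p^k)+\sum_j\mu_j^k\operatorname{grad}G_j(p^k)\to0$.

**(C)** $\sum_i|\lambda_i^kH_i(p^k)|+\sum_j|\mu_j^kG_j(p^k)|\to0$.

**(P)** Either $(\gamma_k)$ is bounded, or $\gamma_k\to\infty$ and $(\lambda^k,\mu^k)/\gamma_k\to(\bar\lambda,\bar\mu)$, with $\lambda_i^kH_i(p^k)>0$ whenever $\bar\lambda_i\ne0$ and $\mu^k_jG_j(p^k)>0$ whenever $\bar\mu_j>0$.

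**DEFINITION 2.2.** *The point $p$ is AKKT if some such sequences satisfy* (A). *It is CAKKT, PAKKT, or PCAKKT if they also satisfy* (C), (P), *or both, respectively. For each of these conditions X, the point $p$ is X-regular if X at $p$ implies KKT at $p$ for every $C^1$ objective.*

By [3] (see also [4, Theorems 2.2 and 2.3]), each of CRCQ, CPLD, RCRCQ, RCPLD, and CRSC implies AKKT-regularity, and QN implies PAKKT-regularity. Directly from the definitions,

$$\text{AKKT-regular}\Rightarrow\text{CAKKT-regular}\Rightarrow\text{PCAKKT-regular}\Leftarrow\text{PAKKT-regular}.$$

Under (H1), the six Riemannian conditions coincide with the "lower" conditions of [4]; see Theorems 4.3–4.5 and 4.7 there.

**2.2. Local form of the constraints.** List the functions $H_i$, $-H_i$, and $G_j$ as $c_1,c_2,\dots$, so that the constraints read $c_j\le0$. Fix $p\in\Omega$, and put $\mathcal I=\mathcal I(p):=\{j\mid c_j(p)=0\}$ and $c:=(c_j)_{j\in\mathcal I}$.

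An *adapted chart* at $p$ is a chart $q=(x,y)\in\mathbb R^\ell\times\mathbb R^d$ of $\mathbb M$ in which $p=0$ and $\Omega=\{y=0\}$. We write $\nabla$ for gradients in the chart, and (A) may be checked with them. For $j\in\mathcal I$, the function $c_j(\cdot,0)$ has a maximum at $0$. Hence

$$\nabla c_j(0)=(0,b_j),\qquad b_j\in\mathbb R^d. \tag{2.1}$$

*Guignard's condition* at $p$ says that $(b_j)_{j\in\mathcal I}$ positively spans $\mathbb R^d$. Equivalently, for some $\kappa>0$,

$$\max_{j\in\mathcal I}b_j^\top y\ge2\kappa\|y\|\qquad\forall y\in\mathbb R^d. \tag{2.2}$$

The usual penalty argument shows that every regularity condition above implies it.

**LEMMA 2.1.** *A PCAKKT-regular point satisfies Guignard's condition.*

*Proof.* Given $v\in\mathbb R^d$, take $f(x,y)=-v^\top y$ near $0$. Let $q^k$ minimize $f(q)+\|q\|^2+\frac k2\|c(q)_+\|^2$ on a small closed ball. Comparison with $0$ gives
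$$\|q^k\|^2+\tfrac k2\|c(q^k)_+\|^2\le-f(q^k).$$
Thus all limit points are feasible. Since $f=0$ on $\Omega$, it follows that $q^k\to0$ and $k\|c(q^k)_+\|^2\to0$. The multipliers $k\,c(q^k)_+$ yield (A), (C), and (P) along a subsequence. Hence $p$ is a KKT point, and $v$ is a nonnegative combination of the $b_j$. ∎

We will disprove regularity with the following test.

**LEMMA 2.2.** *In an adapted chart, suppose that $q^k\to0$ and $\nu^k\in\mathbb R_+^{\mathcal I}$ satisfy*

$$\sum_j\nu_j^k\nabla c_j(q^k)\to(v,0)\ \text{ with } v\ne0,\qquad\sum_j\nu_j^k|c_j(q^k)|\to0. \tag{2.3}$$

*Then $p$ is not CAKKT-regular. It is not PCAKKT-regular if, in addition, some nonempty $\mathcal C\subset\mathcal I$ satisfies*

$$c_j(q^k)>0\quad\forall j\in\mathcal C,\qquad\max_{j\notin\mathcal C}\nu_j^k=o\Big(\max_{j\in\mathcal C}\nu_j^k\Big). \tag{2.4}$$

*Proof.* Take $f(x,y)=-v^\top x$ near $0$. By (2.1), $p$ is not a KKT point. Let $\lambda_i^k$ be the difference of the multipliers of $H_i$ and $-H_i$, and keep the multipliers of the $G_j$. Then (2.3) gives (A) and (C). Moreover $\gamma_k\to\infty$, since otherwise $p$ would be a KKT point.

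Under (2.4), $\mathcal C$ cannot contain the indices of both $H_i$ and $-H_i$. Therefore $\gamma_k/\max_{j\in\mathcal C}\nu_j^k\to1$. Pass to a subsequence on which $(\lambda^k,\mu^k)/\gamma_k$ converges. Each nonzero component of the limit comes from an index in $\mathcal C$, so it has the sign required in (P). ∎

## 3. Strict constraint qualifications and the normal bundle

We first show that CAKKT-regularity keeps the active set constant along $\Omega$. In the next two proofs, the multipliers come from logarithmic potentials, whose weight bounds the complementarity residual.

**LEMMA 3.1.** *If $p$ is CAKKT-regular, then every $c_j$ with $j\in\mathcal I(p)$ vanishes on $\Omega$ near $p$.*

*Proof.* Work in a small closed ball $B$ centered at the origin of an adapted chart. Assume, by contradiction, that there are points $z^k\in\Omega$ with $z^k\to0$ and $c(z^k)\ne0$. For $\tau\in(0,1]$, define the $C^1$ function

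$$\Phi_\tau(q):=\log\big(\|c(q)_+\|^2+\tau^2\big)-\log\big(\|c(q)_-\|^2+\tau^2\big).$$

On $B$ we have $\Phi_\tau\ge\log\tau^2-\log(1+\max_B\|c\|^2)$, while $\Phi_\tau(z^k)\le\log\tau^2-\log\|c(z^k)\|^2$. Hence $\Phi_\tau(z^k)-\min_B\Phi_\tau\le K_k$, with $K_k$ independent of $\tau$.

Choose $\alpha_k\in(0,1/k]$ with $\alpha_kK_k\le\|z^k\|$. Then choose $\tau_k$ so small that $\Phi_{\tau_k}(z^k)+\|z^k\|/\alpha_k\le-k$. Let $q^k=(x^k,y^k)$ minimize $\|q\|+\alpha_k\Phi_{\tau_k}(q)$ on $B$. Comparison with $z^k$ gives

$$\|q^k\|\le2\|z^k\|,\qquad\Phi_{\tau_k}(q^k)\le-k.$$

Thus $q^k\to0$, $q^k\ne0$, and $\|c(q^k)_+\|^2\le e^{-k}\|c(q^k)_-\|^2$. In particular, $\|c(q^k)_+\|=o(\|q^k\|)$. By (2.1) and (2.2), we also have $\|c(q^k)_+\|\ge2\kappa\|y^k\|-o(\|q^k\|)$. Therefore $\|y^k\|=o(\|q^k\|)$.

For large $k$, the minimizer is interior, and stationarity reads

$$\sum_j\nu_j^k\nabla c_j(q^k)=-\frac{q^k}{\|q^k\|},\qquad
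\nu_j^k:=\frac{2\alpha_kc_j(q^k)_+}{\|c(q^k)_+\|^2+\tau_k^2}+\frac{2\alpha_kc_j(q^k)_-}{\|c(q^k)_-\|^2+\tau_k^2}\ge0.$$

Since $\sum_j\nu_j^k|c_j(q^k)|\le4\alpha_k$, a subsequence satisfies (2.3). This contradicts Lemma 2.2. ∎

Next we show that positive dependence persists along $\Omega$.

**LEMMA 3.2.** *Let $p$ be PCAKKT-regular. Suppose that either*

(a) *every $c_j$ with $j\in\mathcal I(p)$ vanishes on $\Omega$ near $p$, or*

(b) *the formulation is analytic.*

*Let $\mathcal C\subset\mathcal I(p)$ index constraints that vanish on $\Omega$ near $p$. If their gradients are positively dependent at $p$, then they are positively dependent at all points of $\Omega$ near $p$.*

*Proof.* We may assume that $\mathcal C$ is a minimal positively dependent set at $p$. Choose $\beta_j>0$, $j\in\mathcal C$, with $\sum_{\mathcal C}\beta_jb_j=0$ and $\sum_{\mathcal C}\beta_j=1$. Set $\beta_j:=0$ for $j\notin\mathcal C$.

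*Case* (a). Since $c(x,0)=0$, integration in $y$ gives $c_j(x,y)=b_j^\top y+o(\|y\|)$ as $(x,y)\to0$. Put $w:=\|c_-\|$. By (2.2), there are $L>0$ and a closed ball $B$ centered at $0$ on which

$$\kappa\|y\|\le w(q)\le\|c(q)\|\le L\|y\|.$$

On $O:=\{q\in B\mid c_j(q)>0\ \forall j\in\mathcal C\}$ we have $y\neq0$. For $\tau>0$, define on $O$

$$u:=\Big(\prod_{j\in\mathcal C}c_j\Big)^{1/|\mathcal C|},\qquad\Phi_\tau:=\log\frac{w^2+\tau^2}{\tau u}.$$

Since $u\le L\|y\|$,

$$e^{\Phi_\tau}\ge\frac{2w}{u}\ge\frac{2\kappa}{L},\qquad e^{\Phi_\tau}\ge\frac\tau u,\qquad e^{\Phi_\tau}\ge\frac{\kappa^2\|y\|}{L\tau}. \tag{3.1}$$

Also $\min_{\mathcal C}c_j\le\sum_{\mathcal C}\beta_jc_j=o(\|y\|)$, and hence

$$\frac{\min_{\mathcal C}c_j}{w}\to0\quad\text{and}\quad\frac uw\to0\qquad\text{as }q\to0\text{ in }O. \tag{3.2}$$

Assume, by contradiction, that the gradients indexed by $\mathcal C$ are not positively dependent at points $(\bar x^k,0)\to0$. Then $\bar x^k\ne0$. By Gordan's theorem, there are unit vectors $\bar y^k$ with $\nabla_yc_j(\bar x^k,0)^\top\bar y^k>0$ for all $j\in\mathcal C$.

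Fix a large $k$. For all sufficiently small $\tau\le\|\bar x^k\|$, the point $z_\tau:=(\bar x^k,\tau\bar y^k)$ lies in $O$. Moreover $w(z_\tau)\le L\tau$, and $u(z_\tau)/\tau$ is bounded away from zero. Thus $\Phi_\tau(z_\tau)\le K_k$, with $K_k$ independent of $\tau$. Choose $\alpha_k\in(0,1/k]$ with
$$\alpha_k\big(K_k-\log(2\kappa/L)\big)\le\|\bar x^k\|.$$

By the second bound in (3.1), the function $\|q\|+\alpha_k\Phi_\tau(q)$ has compact sublevel sets in $O$. Let $q_\tau=(x_\tau,y_\tau)$ minimize it. Comparison with $z_\tau$ and the first bound in (3.1) give

$$\|q_\tau\|\le3\|\bar x^k\|,\qquad\Phi_\tau(q_\tau)\le K_k+2\|\bar x^k\|/\alpha_k.$$

Now let $\tau\to0$ with $k$ fixed. The third bound in (3.1) gives $y_\tau\to0$. The first bound keeps $u(q_\tau)/w(q_\tau)$ away from zero, so (3.2) keeps $q_\tau$ away from the origin. We can therefore choose $\tau_k$ such that $q^k=(x^k,y^k):=q_{\tau_k}$ satisfies $\|y^k\|\le\|q^k\|/k$.

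We have $q^k\to0$, and stationarity gives $\sum_j\nu_j^k\nabla c_j(q^k)=q^k/\|q^k\|$, where

$$\nu_j^k:=\frac{\alpha_k}{|\mathcal C|\,c_j(q^k)}\quad(j\in\mathcal C),\qquad
\nu_j^k:=\frac{2\alpha_kc_j(q^k)_-}{w(q^k)^2+\tau_k^2}\le\frac{2\alpha_k}{w(q^k)}\quad(j\notin\mathcal C).$$

Since $\sum_j\nu_j^k|c_j(q^k)|\le3\alpha_k$, a subsequence satisfies (2.3). Condition (2.4) follows from (3.2). This contradicts Lemma 2.2.

*Case* (b). Use an analytic adapted chart. By case (a), we may assume that $c_{j_0}(\cdot,0)$ is a nonzero germ for some $j_0\in\mathcal I$. Let $g(x)$ be the Gram determinant of $(\nabla_yc_j(x,0))_{j\in\mathcal C}$.

By minimality of $\mathcal C$, every relation of $(b_j)_{j\in\mathcal C}$ is a multiple of $\beta$. If $g$ vanishes near $0$, then unit relations exist at nearby points and are close to $\pm\beta/\|\beta\|$. This gives the conclusion. We show that the other possibility is contradictory.

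If $g$ is a nonzero germ, there is a unit vector $\xi$ with $g(\tau\xi)\,c_{j_0}(\tau\xi,0)\ne0$ for all small $\tau>0$. For $j\in\mathcal I$, put
$$a_j(\tau):=-c_j(\tau\xi,0)\ge0,\qquad b_j(\tau):=\nabla_yc_j(\tau\xi,0).$$
Each $a_j$ is analytic with $a_j(0)=a_j'(0)=0$. Its leading term shows that $\tau a_j'(\tau)\ge a_j(\tau)$ for small $\tau>0$.

By (2.2), the convex hull of the $b_j(\tau)$ contains the ball of radius $\kappa$ about $0$ when $\tau$ is small. The vector $-\sum_j\beta_jb_j(\tau)-\tau b_{j_0}(\tau)$ tends to zero. It is therefore a nonnegative combination of the $b_j(\tau)$ with coefficients tending to zero. We obtain $\omega(\tau)\ge0$ with

$$\sum_j\omega_j(\tau)b_j(\tau)=0,\qquad\omega_{j_0}(\tau)\ge\tau,\qquad\omega(\tau)\to\beta.$$

Write $\sum_j\omega_j(\tau)\nabla c_j(\tau\xi,0)=(v(\tau),0)$. Then

$$\|v(\tau)\|\ge-\xi^\top v(\tau)=\sum_j\omega_j(\tau)a_j'(\tau)\ge\frac1\tau\sum_j\omega_j(\tau)a_j(\tau)>0.$$

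Take the multipliers $\omega(\tau)/\|v(\tau)\|$. At $(\tau\xi,0)$, the first sum in (2.3) is then a unit vector with zero $y$-part, and the second sum is at most $\tau$.

The constraints in $\mathcal C$ vanish at this point and have independent gradients there. So there are arbitrarily close points at which they are all positive. Choose one within distance $\tau$ at which, for the same multipliers, both sums change by at most $\tau$. Along a suitable sequence $\tau\to0$, we obtain (2.3) and (2.4), contradicting Lemma 2.2. ∎

These local statements combine into a global one.

**THEOREM 3.1.** *Suppose that a formulation of the connected submanifold $\Omega\subset\mathbb M$ satisfies one of the following:*

(i) *every point of $\Omega$ is CAKKT-regular;*

(ii) *it is an equality formulation, and every point of $\Omega$ is PCAKKT-regular;*

(iii) *it is analytic, and every point of $\Omega$ is PCAKKT-regular.*

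*Then there are $d$ functions among the $H_i$ and $G_j$ that vanish on $\Omega$ and have linearly independent gradients at every point of $\Omega$. In particular, $N\Omega$ is trivial. Conversely, if $N\Omega$ is trivial, then $\Omega$ has a smooth equality formulation with linearly independent gradients.*

*Proof.* Let $\mathcal E$ index the $c_j$ that vanish identically on $\Omega$. In case (i), Lemma 3.1 and connectedness give $\mathcal I(p)=\mathcal E$ for all $p\in\Omega$. In case (ii), this is immediate. In case (iii), each $c_j$ with $j\notin\mathcal E$ has a nowhere dense zero set in $\Omega$.

In all cases, therefore, some $p_0\in\Omega$ has $\mathcal I(p_0)=\mathcal E$, and Lemma 3.2 applies at every point. By Lemma 2.1, $(\operatorname{grad}c_j(p_0))_{j\in\mathcal E}$ positively spans $N_{p_0}\Omega$.

For $\mathcal C\subset\mathcal E$, consider the set of points of $\Omega$ at which the gradients indexed by $\mathcal C$ are positively dependent. It is closed by continuity and open by Lemma 3.2. Hence the positively dependent subsets of $\mathcal E$ are the same at all points. Lemma 1.1 now supplies $d$ fixed constraints whose gradients are independent throughout $\Omega$. These gradients form a continuous frame of $N\Omega$.

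Conversely, a trivial $N\Omega$ has a smooth frame $X_1,\dots,X_d$. Define $H_i(\exp_xy):=\langle X_i(x),y\rangle$ on a tubular neighborhood. ∎

Theorem 3.1 does not cover QN for nonanalytic inequalities. We now show that, for compact $\Omega$, there is no obstruction in that case. The construction uses local normal fields in general position.

**LEMMA 3.3.** *Let $\Omega$ be compact. There are $\delta>0$, finitely many points $x_j\in\Omega$, and smooth normal fields $X_j$ with the following property. For every $x\in\Omega$, the family of vectors $X_j(x)$ with $\|x-x_j\|\le\delta$ positively spans $N_x\Omega$, and each of its subfamilies with at most $d$ members is linearly independent.*

*Proof.* Put $\theta:=1/(4\sqrt d)$ and $Q:=2d\,5^n$. By a volume comparison, there is $\eta\in(0,1)$ such that no ball of radius $\theta$ in $\mathbb R^d$ is covered by the $\eta$-neighborhoods of $2^Q$ proper subspaces. Let $P(x)$ be the orthogonal projector of $\mathbb R^n$ onto $N_x\Omega$. By compactness, we can choose $\delta$ so that

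$$d\,2^d\|P(x)-P(x')\|\le\tfrac12(\eta/2)^d\qquad\text{whenever }x,x'\in\Omega,\ \|x-x'\|\le\delta. \tag{3.3}$$

Take a maximal set of centers in $\Omega$ with pairwise distances greater than $\delta$. Every point of $\Omega$ is within $\delta$ of a center. By volume, at most $5^n$ centers lie within $2\delta$ of a given one. To each center $z$, assign $2d$ indices $j$, with $x_j:=z$ and with vectors $\bar u_j$ running through an orthonormal basis of $N_z\Omega$ and its negatives.

We choose vectors $u_j\in N_{x_j}\Omega$ with $\|u_j-\bar u_j\|\le\theta$ one at a time, and set $X_j(x):=P(x)u_j$. We require

$$\operatorname{dist}\big(u_j,\operatorname{Span}\{X_i(x_j)\mid i\in S\}\big)\ge\eta \tag{3.4}$$

for every set $S$ of at most $d-1$ indices $i<j$ with $\|x_i-x_j\|\le2\delta$. There are at most $2^Q$ such sets, so the choice is possible.

For $|S|\le d$, let $V_S(x)$ be the volume of the parallelotope spanned by $(X_i(x))_{i\in S}$, with $V_\varnothing:=1$. Since $\|u_i\|\le2$, multilinearity of the exterior product gives
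$$|V_S(x)-V_S(x')|\le d\,2^d\|P(x)-P(x')\|.$$
Suppose that $S\neq\varnothing$ and $\|x-x_i\|\le\delta$ for all $i\in S$. Let $j:=\max S$. Then (3.4) gives $V_S(x_j)\ge\eta V_{S\setminus\{j\}}(x_j)$, and (3.3) yields

$$V_S(x)\ge\eta V_{S\setminus\{j\}}(x)-(\eta/2)^d.$$

By induction, $V_S(x)\ge(\eta/2)^{|S|}>0$. This proves independence.

Finally, let $y\in N_x\Omega$ be a unit vector, and let $z$ be a center within $\delta$ of $x$. By (3.3), $\|P(z)y\|\ge1/2$. Hence $\langle\bar u_j,y\rangle\ge2\theta$ for some $j$ with $x_j=z$. It follows that $\langle X_j(x),y\rangle=\langle u_j,y\rangle\ge\theta$, which proves positive spanning. ∎

Recall that, for inequalities, QN fails at $p$ exactly when there is a nonzero $\mu\ge0$ with the following properties. It is supported on active indices, it satisfies $\sum_j\mu_j\operatorname{grad}G_j(p)=0$, and points arbitrarily close to $p$ violate all constraints in its support simultaneously.

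**THEOREM 3.2.** *Every compact connected submanifold $\Omega\subset\mathbb M$ has a formulation by smooth inequalities, defined on all of $\mathbb M$, that satisfies QN at every point of $\Omega$.*

*Proof.* Use the data of Lemma 3.3. Let $\varphi(\tau):=e^{-1/\tau}$ for $\tau>0$ and $\varphi(\tau):=0$ otherwise. On a tubular neighborhood, define

$$G_j(\exp_xy):=\langle X_j(x),y\rangle-\varphi\big(\|x-x_j\|^2-\delta^2\big).$$

All $G_j$ are nonpositive when $y=0$. By positive spanning, some $G_j$ is positive when $y\ne0$. Hence the feasible set is $\Omega$. To obtain global functions, replace $G_j$ by $\psi G_j+1-\psi$, where $\psi\colon\mathbb M\to[0,1]$ is smooth, equals $1$ near $\Omega$, and has compact support in the tubular neighborhood.

At $p\in\Omega$, the active indices are those with $\|p-x_j\|\le\delta$. For them, $\operatorname{grad}G_j(p)=X_j(p)$. Let $\mu\ge0$ be a nonzero relation among these gradients, with support $S$. By Lemma 3.3, $|S|>d$ and $(X_j(p))_{j\in S}$ spans $N_p\Omega$. Since $\mu$ is positive on $S$, this family positively spans $N_p\Omega$.

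By continuity, $(X_j(x))_{j\in S}$ positively spans $N_x\Omega$ for $x$ near $p$. At any nearby point $\exp_xy$, some $j\in S$ therefore has $\langle X_j(x),y\rangle\le0$, and so $G_j(\exp_xy)\le0$. Thus QN holds. ∎

## 4. The gap between the AKKT and KKT conditions

We now measure the failure of AKKT-regularity. In this section, we consider equality formulations satisfying Guignard's condition on $\Omega$. This means that $\operatorname{rank}DH(p)=d$ for all $p\in\Omega$. It is the minimal requirement for local minimizers of all objectives to be KKT points.

For a sequence $\mathbf p=(p^k)$ converging to $p\in\Omega$, let $W(\mathbf p)$ be the set of limits of convergent sequences $\sum_i\lambda_i^k\operatorname{grad}H_i(p^k)$. It is a linear subspace, and $N_p\Omega\subset W(\mathbf p)\subset T_p\mathbb M$. The sequence $\mathbf p$ satisfies (A) for some multipliers exactly when $\operatorname{grad}f(p)\in W(\mathbf p)$. The KKT conditions require $\operatorname{grad}f(p)\in N_p\Omega$.

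**DEFINITION 4.1.** *The gap at $p$ is $\operatorname{gap}(p):=\max_{\mathbf p}\dim W(\mathbf p)-d$. The excess $\operatorname{ex}(\Omega)$ is the least $e\ge0$ such that $d+e$ continuous normal fields span $N_x\Omega$ at every $x\in\Omega$.*

Thus $\operatorname{gap}(p)=0$ means that $p$ is AKKT-regular. At the other extreme, $\operatorname{gap}(p)=\ell$ means that one primal sequence certifies $p$ as AKKT for every objective. The excess does not depend on the formulation.

We have

$$\operatorname{gap}(p)=\limsup_{q\to p}\operatorname{rank}DH(q)-d. \tag{4.1}$$

Indeed, vectors with independent limits are eventually independent, which gives "$\le$". For "$\ge$", take a sequence attaining the upper limit along which orthonormal bases of the spans of the gradients converge.

Any formulation considered here needs at least $d+\operatorname{ex}(\Omega)$ equations. The next theorem shows that this many gradients must become independent arbitrarily close to $\Omega$.

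**THEOREM 4.1.** *Let $\Omega\subset\mathbb M$ be a connected submanifold of dimension $\ell$.*

(i) *In every equality formulation of class $C^{\ell+1}$ satisfying Guignard's condition on $\Omega$, the inequality $\operatorname{gap}(p)\ge\operatorname{ex}(\Omega)$ holds on a nonempty open subset of $\Omega$.*

(ii) *If such a formulation is analytic, the inequality holds on all of $\Omega$. Moreover, $\operatorname{rank}DH\ge d+\operatorname{ex}(\Omega)$ almost everywhere in a neighborhood of $\Omega$ in $\mathbb M$.*

(iii) *Some smooth equality formulation satisfies Guignard's condition on $\Omega$ and has $\max_p\operatorname{gap}(p)=\operatorname{ex}(\Omega)$.*

*Proof.* Write $e:=\operatorname{ex}(\Omega)$. For (i), we may assume $e\ge1$. Consider the $C^\ell$ map

$$\Psi\colon N\Omega\to\mathbb R^s,\qquad\Psi(x,y):=DH(x)y.$$

By Guignard's condition, it is injective on each fiber. We claim that $\operatorname{rank}D\Psi\ge d+e$ somewhere, and prove this by Whitney's method of generic projection.

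Let $a$ be minimal such that, for some linear map $A\colon\mathbb R^s\to\mathbb R^a$, the map $A\Psi$ is injective on each fiber. Its components are inner products with $a$ continuous normal fields that span every normal space. Hence $a\ge d+e$.

If the claim fails, every point is critical for $A\Psi$. Since $(\ell+d)-a+1\le\ell$, fact (F3) gives a vector $z\in\mathbb R^a$ outside its image. The image is a union of linear subspaces, so it meets the line $\mathbb Rz$ only at $0$. Composing with the quotient map $\mathbb R^a\to\mathbb R^a/\mathbb Rz$ therefore preserves injectivity on fibers. This contradicts the minimality of $a$ and proves the claim.

The set where $\operatorname{rank}D\Psi\ge d+e$ is thus nonempty and open, and so is its projection to $\Omega$. Take $(x,y)$ in this set, and use local tubular coordinates. Since $H(\cdot,0)=0$ and $H$ is $C^2$,

$$\big[\,\tau^{-1}D_xH(x,\tau y)\quad D_yH(x,\tau y)\,\big]\longrightarrow D\Psi(x,y)\qquad\text{as }\tau\to0.$$

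The matrix on the left has the same rank as $DH(x,\tau y)$. That rank is therefore at least $d+e$ for small $\tau\ne0$, and (4.1) proves (i).

For (ii), consider the connected component of $U$ containing $\Omega$. By (i), its points with $\operatorname{rank}DH<d+e$ form a proper analytic subset, which has measure zero. The complement accumulates at every point of $\Omega$, so (4.1) applies.

For (iii), take $d+e$ spanning normal fields $X_i$, which may be assumed smooth by approximation. Define $H_i(\exp_xy):=\langle X_i(x),y\rangle$. This is a formulation satisfying Guignard's condition, and $\operatorname{rank}DH\le d+e$. The conclusion follows from (4.1) and (i). ∎

Under (H1), the excess is governed by the topology of $\Omega$ itself.

**LEMMA 4.1.** *Under* (H1),

$$\ell-\operatorname{span}^0\Omega\ \le\ \operatorname{ex}(\Omega)\ \le\ \ell-\min\{\operatorname{span}^0\Omega,\ d-1\}.$$

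*In particular, $\operatorname{ex}(\Omega)=\ell-\operatorname{span}^0\Omega$ whenever $d>\operatorname{span}^0\Omega$.*

*Proof.* The bundle $N\Omega$ is spanned by $d+e$ fields exactly when $N\Omega\oplus\xi$ is trivial for some bundle $\xi$ of rank $e$. Also, (H1) gives

$$T\Omega\oplus N\Omega\oplus\varepsilon^t\cong\varepsilon^n. \tag{4.2}$$

Let $r:=\min\{\operatorname{span}^0\Omega,d-1\}$, and write $T\Omega\oplus\varepsilon^1\cong\xi\oplus\varepsilon^{r+1}$. By (4.2), $N\Omega\oplus\xi$ is stably trivial. Its rank is $d+\ell-r>\ell$, so it is trivial by (F1). This proves the upper bound.

Now let $N\Omega\oplus\xi$ be trivial, with $\xi$ of rank $e=\operatorname{ex}(\Omega)\le\ell$. Adding $\xi$ to (4.2) shows that $T\Omega\oplus\varepsilon^1$ and $\xi\oplus\varepsilon^{\ell-e+1}$ are stably isomorphic. By (F1), they are isomorphic. Hence $\operatorname{span}^0\Omega\ge\ell-e$. ∎

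**THEOREM 4.2.** *Let $\Omega\subset\mathbb M$ be a compact connected submanifold of dimension $\ell$.*

(i) *Assume* (H1) *and that $\chi(\Omega)$ is odd. In every smooth equality formulation satisfying Guignard's condition on $\Omega$, the gap equals $\ell$ on a nonempty open subset of $\Omega$. Each point of that subset is AKKT for every objective. If the formulation is analytic, this holds at every point of $\Omega$.*

(ii) *Assume that $\mathbb M=\mathbb R^n$ and that $\chi(\Omega)$ is even. Then some smooth equality formulation satisfying Guignard's condition on $\Omega$ has gap less than $\ell$ everywhere.*

*Proof.* In (i), fact (F2) and Lemma 4.1 give $\operatorname{ex}(\Omega)=\ell$. In (ii), they give $\operatorname{ex}(\Omega)\le\ell-1$ when $d\ge2$. When $d=1$, a compact hypersurface of $\mathbb R^n$ has a unit normal field, so the excess is zero. Theorem 4.1 completes the proof. ∎

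In the analytic case of (i), the constraint gradients span $T_q\mathbb M$ at almost every $q$ near $\Omega$. At such a point, the least-squares multiplier makes the gradient of the Lagrangian exactly zero. A stopping test based only on feasibility and this residual therefore accepts almost every point sufficiently close to $\Omega$, whatever the objective.

*Remark 1.* This does not mean that the augmented Lagrangian method fails on these problems. Its multipliers have a special form. The formulations of this section satisfy the error bound $\|H(x,y)\|\ge\kappa\|y\|$ near each feasible point. For locally Lipschitz gradients, an error bound keeps the multipliers of the safeguarded Euclidean method bounded; see [8] and [19, Theorem 3.7]. Our results limit what can be deduced from the conditions of Definition 2.2 alone.

## 5. Comparing extrinsic and intrinsic formulations

We can now answer the question of the introduction. In part (i) below, the feasible set need not be a manifold.

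**THEOREM 5.1.** *Let $\mathbb M\subset\mathbb R^n$ be a connected submanifold with $0<\dim\mathbb M<n$.*

(i) *Suppose that its normal bundle in $\mathbb R^n$ is trivial, or equivalently that* (H1) *holds. Let $\pi$ be a smooth retraction of a neighborhood onto $\mathbb M$. For any $C^1$ maps $H,G$ on $\mathbb M$, the Euclidean system*

$$h(q)=0,\qquad H(\pi(q))=0,\qquad G(\pi(q))\le0 \tag{5.1}$$

*has the feasible set of* (1.1). *At each feasible point, it satisfies CRCQ, CPLD, RCRCQ, RCPLD, CRSC, or QN if and only if* (1.1) *satisfies the corresponding Riemannian condition.*

(ii) *Suppose that its normal bundle is nontrivial. Then every formulation of the set $\mathbb M$, in $\mathbb R^n$ or in a larger lower-level manifold satisfying* (H1), *has a point that is not CAKKT-regular. The intrinsic formulation, which has no constraints, satisfies all six conditions everywhere.*

*Proof.* The equivalence with (H1) follows from the last part of Theorem 3.1 and the fact that the gradients of $h$ form a normal frame.

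For (i), the map $(\pi,h)$ is a local diffeomorphism into $\mathbb M\times\mathbb R^t$ at each point of $\mathbb M$. In the variables $(x,y)=(\pi(q),h(q))$, system (5.1) reads
$$y=0,\qquad H(x)=0,\qquad G(x)\le0.$$
A relation among its differentials at $(x,y)$ has zero coefficients on the components of $y$. It is therefore precisely a relation among the Riemannian gradients of $H$ and $G$ at $x$. The six conditions are defined by such relations and by the signs of the constraints in their supports at nearby points. Hence they agree for the two systems.

For (ii), suppose that a formulation in a manifold $\mathbb M'$ satisfying (H1) is CAKKT-regular everywhere. By Theorem 3.1, the normal bundle of $\mathbb M$ in $\mathbb M'$ is trivial. Adding the gradients of the equations defining $\mathbb M'$ gives a normal frame of $\mathbb M$ in $\mathbb R^n$, a contradiction. ∎

Part (i) covers the spheres, products of circles, and Stiefel manifolds used in [4, section 5]. In [4, Example 1], taking $\pi$ to be the orthogonal projection makes (5.1) linear.

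In part (ii), the lower-level set is fixed in advance, as in [4, Algorithm 2.2]. Conditions that choose it separately at each point, such as constrained CRSC [6, Definition 3.3], are not subject to this obstruction.

We finish with a standard family of feasible sets. For $1\le r\le N-1$, let

$$\operatorname{Gr}(r,N):=\{P\in\operatorname{Sym}_N\mid P^2=P,\ \operatorname{tr}P=r\}, \tag{5.2}$$

where $\operatorname{Sym}_N$ is the Euclidean space of real symmetric matrices of order $N$. This is a compact connected analytic submanifold of dimension $r(N-r)$. Write $N=2^{4a+b}N'$ with $N'$ odd and $0\le b\le3$. The *Radon–Hurwitz number* is $\rho(N):=8a+2^b$.

**COROLLARY 5.1.** *Consider formulations of $\operatorname{Gr}(r,N)$ in $\operatorname{Sym}_N$.*

(i) *Unless $N\in\{2,4,8\}$ and $r\in\{1,N-1\}$, no formulation is CAKKT-regular everywhere, and no equality or analytic formulation satisfies QN everywhere. A formulation by smooth inequalities satisfying QN everywhere always exists.*

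(ii) *If $\binom Nr$ is odd, then in every analytic equality formulation satisfying Guignard's condition, every feasible point is AKKT for every objective.*

(iii) *For $r=1$, the minimum of $\max_P\operatorname{gap}(P)$ over smooth equality formulations satisfying Guignard's condition is exactly $N-\rho(N)$.*

*Proof.* A trivial normal bundle makes the tangent bundle stably trivial. Among real Grassmannians, this happens only in the listed cases [23]. Thus (i) follows from Theorems 3.1 and 3.2.

The Schubert decomposition has $\binom Nr$ cells [21, section 6], so $\chi\equiv\binom Nr\pmod2$. Theorem 4.2 gives (ii).

Finally, $\operatorname{Gr}(1,N)\cong\mathbb{RP}^{N-1}$ has stable span $\rho(N)-1$, by the results of Adams [1] and James and Thomas [17]. Its codimension is $N(N-1)/2+1>\rho(N)-1$. Lemma 4.1 and Theorem 4.1 give (iii). ∎

*Example 1.* The equations in (5.2) satisfy Guignard's condition. At $(1+\tau)P$, with $P$ feasible, the derivative of $X\mapsto X^2-X$ has eigenvalues $1+2\tau$, $\tau$, and $-1$. It is invertible for small $\tau\neq0$, so this formulation has maximal gap at every point. For $r=1$, the table compares it with the best smooth equality formulation satisfying Guignard's condition.

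| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 12 | 16 |
|---|---|---|---|---|---|---|---|---|---|
| Gap of (5.2) | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 11 | 15 |
| Least possible maximal gap | 0 | 2 | 0 | 4 | 4 | 6 | 0 | 8 | 7 |

## 6. Conclusions

When the lower-level set is a smooth regular level set, the Riemannian constraint qualifications of [3, 4] are the Euclidean ones for a rewritten problem. When the normal bundle is nontrivial, the intrinsic formulation of the manifold has a regularity that no description of it by finitely many $C^1$ equalities and inequalities can match. For smooth equations satisfying Guignard's condition, the unavoidable loss is exactly the excess of the normal bundle. Quasinormality avoids the obstruction on compact manifolds, but only by using inequalities and nonanalytic data.

Two questions remain open here. We have not determined the size of the gap for formulations with inequalities. Nor do our results cover lifted formulations in which the original point fails to determine the new variables, such as $P=YY^\top$ with $Y^\top Y=I$. It would be useful to know how many redundant degrees of freedom such a lift needs in order to restore AKKT-regularity.
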